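# The Worst-Case Value of Beam Width in Metric Max-Sum Plan Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong, Shati, and Cohen (2024) use beam search to select $k$ diverse plans from a pool of $n$. They prove a $1/2$-approximation for the sum of pairwise distances at every beam width and ask whether their bounds can be tightened. We answer this question for that objective over general metrics. For width $n^\xi$ with $r<\xi<r+1$, an integer $1\le r\le k-2$, and sufficiently large $n$, the worst-case ratio is both $1/2+\Theta(r^2/k^2)$ and $1-\Theta((k-r)^2/k^2)$. When $k-r=o(k)$, we obtain the exact leading term of the loss. The proofs combine a new guarantee, which uses the whole beam rather than its top element, with two families of hard instances. In the first family, greedy search is optimal, while every width from $2$ to $n^r$ obtains only $1/2+O(r^2/k^2)$ of the optimum.

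## 1 Introduction

A set of dissimilar plans is useful when user preferences are only partly known (Nguyen et al. 2012) or when several scenarios must be examined (Sohrabi et al. 2018). Two-stage diverse planners produce such a set by generating a large pool and then choosing $k$ of its members (Vadlamudi and Kambhampati 2016; Katz and Sohrabi 2020).

For the second stage, Zhong, Shati, and Cohen (2024) introduced a beam search whose width lets the user spend more time for a better selection. Their experiments show steady gains as the beam widens, but their guarantees do not depend on the width, and they leave tighter bounds as an open question. In this work, we study how the worst-case ratio depends on the width for max-sum diversity under an arbitrary metric. Our contributions are as follows:

- We prove that width $k^{k-r-1}n^r$ loses at most a fraction $\frac{(k-r)(k-r-1)}{k(r+1)}$ of the optimum. The existing style of analysis gives a loss that is linear in $k-r$.
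- We construct instances with large pools showing that this loss is asymptotically exact, including its constant, when $k-r=o(k)$.
- For $r\ge2$, $k\ge8r+2$, and large pools, we construct a single instance that greedy search solves optimally and on which all widths from $2$ to $n^r$ achieve only $1/2+O(r^2/k^2)$. The order of the second term is optimal.

## 2 Background

Let $\Pi$ be a pool of $n$ plans with a metric $d$. As in Zhong, Shati, and Cohen (2024), distinct plans may be at distance zero, and we call such plans *clones*. Clones are only a convenience, since adding a tiny constant to all distances between distinct plans changes no decision of the search.

We write $h(S)=h_{sum}(S)$ for the sum of $d$ over the unordered pairs in $S$. For possibly overlapping sets, $d(X,Y)=\sum_{x\in X,y\in Y}d(x,y)$. The *degree* of $x$ in $S$ is $d(x,S)$, and a $t$-set is a set of $t$ plans. We denote the largest value of a $k$-set by $\mathrm{OPT}$.

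### 2.1 Max-Sum Diverse Selection

Ravi, Rosenkrantz, and Tayi (1994) gave instances on which the ratio of greedy search approaches $\frac12+\frac1{k(k-1)}$. Birnbaum and Goldman (2009) proved that it is always at least $1/2$. They also showed that greedily adding $\ell$ elements at a time, for $\ell$ dividing $k$, guarantees $\frac12+\frac{\ell-1}{2k-2}$ in time $O(k\ell n^\ell)$.

Borodin, Lee, and Ye (2012) extended the ratio $1/2$ to objectives with a submodular quality term. The extended version of their paper records an observation of Alon that a constant improvement in polynomial time would contradict the planted clique assumption. That evidence is conditional and does not determine the rate at which width helps. For distances of negative type, which include the stability (Jaccard) distance, local search achieves $1-5/k$ (Cevallos, Eisenbrand, and Zenklusen 2017).

### 2.2 Beam Search

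We analyze Algorithm 2 of Zhong, Shati, and Cohen (2024). The candidate family $B'_2$ consists of all pairs. At level $t$, the beam $B_t$ holds the $m$ candidates of largest value, or all of them if there are fewer. The other candidates are *pruned*. The next candidate family is

$$B'_{t+1}=\{S\cup\{\pi\}: S\in B_t,\ \pi\in\Pi\setminus S\},$$

where equal sets are identified. The output is a best member of $B_k$. Greedy search is the case $m=1$.

A wider beam can return a worse solution. Zhong, Shati, and Cohen give examples for plan selection, and Lemons et al. (2022) study the phenomenon in state-space search.

## 3 Trade-off Between Beam Width and Solution Quality

Let $R(k,n,m)$ be the infimum of $h(\text{output})/\mathrm{OPT}$ over all metrics on $n$ plans with $\mathrm{OPT}>0$ and all ways of breaking ties. Our hard instances work under every tie-breaking rule, so the results also hold for random tie-breaking. Throughout, $r$ is an integer with $1\le r\le k-2$, and $s=k-r$. All proofs are in Appendix A.

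Our main result says that the ratio leaves $1/2$ quadratically and approaches $1$ quadratically as the exponent of the width grows.

**Theorem 1.** *Fix $k$, $r$, and $\xi\in(r,r+1)$. For all sufficiently large $n$, the ratio $R=R(k,n,\lfloor n^\xi\rfloor)$ satisfies*

$$R-\frac12=\Theta\!\left(\frac{r^2}{k^2}\right)\qquad\text{and}\qquad 1-R=\Theta\!\left(\frac{s^2}{k^2}\right).$$

*If $s\le k/2$, then*

$$1-R=\bigl(1+O(s/k)\bigr)\frac{s(s-1)}{k^2}.$$

*All implied constants are absolute.*

Table 1 lists the bounds from which Theorem 1 follows.

| Width | Bound on $R$ | Origin |
|---|---|---|
| any $m$ | $\ge\frac12$ | (Zhong, Shati, and Cohen 2024) |
| $m\ge n^r$ | $\ge\frac12+\frac{r(r+1)}{2k(k-1)}$ | Proposition 1 |
| $2\le m\le n^r$ | $\le\frac12+\frac{(4r+1)^2}{k(k-1)}$ | Theorem 3 |
| $m\ge k^{s-1}n^r$ | $\ge1-\frac{s(s-1)}{k(r+1)}$ | Theorem 2 |
| $An^r\le m\le n^{r+1}/A$ | $\le1-b\,\frac{s(s-1)}{k(k-1)}$ | Theorem 4 |

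Table 1: Bounds for $h_{sum}$ over general metrics. The third row needs $r\ge2$, $k\ge8r+2$, and large $n$. In the last row, $A$ depends only on $k$, and $1/b=1+\frac{4sk}{r(r+1)}$.

## 4 Approximation Guarantees for Wide Beams

Section 4.1 records what existing techniques give. Section 4.2 presents the new guarantee, and Section 4.3 transfers both to bi-criteria objectives.

### 4.1 Guarantees from the Top Solution

A beam of width $n^r$ prunes nothing through level $r$. Afterwards, we can follow its top solution, as Zhong, Shati, and Cohen do, and apply the one-step inequality of Borodin, Lee, and Ye.

**Proposition 1.** *If $m\ge n^r$, then $R(k,n,m)\ge\frac12+\frac{r(r+1)}{2k(k-1)}$.*

### 4.2 Guarantees from the Whole Beam

For small $s$, Proposition 1 allows a loss of about $s/k$. To do better, we use the fact that a good partial solution is pruned only when $m$ others are at least as good. So many sets must overlap heavily, and overlapping sets supply good extensions for one another.

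Call a $t$-set $S$, with $t>r$, *crowded* if each of its $r$-subsets lies in some other $t$-set $S'$ with $h(S')\ge h(S)$. A set that is not crowded is the unique best $t$-superset of some $r$-set. Hence at most $n^r$ of the $t$-sets are not crowded. This count adapts the "own subset" argument of extremal set theory (Erdős, Frankl, and Füredi 1985).

Let $O_k$ be an optimal solution, and obtain $O_t$ from $O_{t+1}$ by deleting a plan of minimum degree. Put

$$\mu_t=h(O_{t+1})-h(O_t),\qquad \Lambda=2\,\mathrm{OPT}/k.$$

Lemma 1 shows that a crowded set nearly keeps pace with this chain.

**Lemma 1.** *Let $r<t<k$ and $u\ge0$. If $S$ is a crowded $t$-set with $h(S)\ge h(O_t)-u$, then some $\pi\notin S$ satisfies*

$$d(\pi,S)\ge\mu_t-\frac{(t-r)\Lambda+2u}{t}.$$

Applying the lemma to many members of the beam at once gives a quadratic loss.

**Theorem 2.** *If $m\ge k^{s-1}n^r$, then $R(k,n,m)\ge1-\frac{s(s-1)}{k(r+1)}$.*

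### 4.3 Guarantees for Bi-Criteria Objectives

Let each plan have a quality $c(\pi)\ge0$, and let $g_{sum}$ and $g_{min}$ be the total and the minimum quality of a set. The first part of the next corollary uses the metric transformation of Gollapudi and Sharma (2009).

**Corollary 1.** *Let $\alpha,\beta\ge0$. Under the same conditions on $m$, the ratios in Proposition 1 and Theorem 2 are achieved:*

1. *for $\alpha g_{sum}+\beta h_{sum}$, by one beam search that scores $t$-sets by $\alpha\frac{t-1}{k-1}g_{sum}+\beta h_{sum}$;*
2. *for $\alpha g_{min}+\beta h_{sum}$, by the best of at most $n$ beam searches on $h_{sum}$, one for each quality threshold.*

The proxy $\frac\alpha2g_{sum}+\beta h_{sum}$ of Zhong, Shati, and Cohen cannot replace the score in part 1. Take $k$ clones of quality $1$ and $k$ plans of quality $0$ at mutual distance $1$, with distance $1/2$ between the groups. Set $\alpha=1$ and $\beta=(1+\varepsilon)/(k-1)$. A $k$-set with $y$ plans of quality $0$ has proxy value $(k+\varepsilon y)/2$. The exact maximizer of the proxy therefore has true value $(1+\varepsilon)k/2$, whereas the clones have value $k$.

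## 5 Hard Instances for Beam Search

In each construction, the beam is filled with attractive partial solutions that displace the optimum. These are what Lemons et al. (2022) call cuckoo nodes. The difficulty is that a large family of attractive sets tends to have good extensions of its own, so it must later be displaced as well.

### 5.1 Instances with Ratio Near One Half

The first instance fills the beam twice. Cliques of a sparse graph remove the optimum, and sets containing clones then remove the cliques. The graph is random, as in the standard hard instances for densest subgraph (Bhaskara et al. 2010).

Let $\kappa=4r+1$ and $N=\lfloor(n-k-\kappa)/3\rfloor$. The pool has five parts:

- a set $O$ of $k$ plans, containing one *special pair*;
- a set $K$ of $\kappa$ plans;
- a set $M$ of $N$ clones;
- the vertex set $V$ of a graph $G$ on $N$ vertices, chosen in Lemma 4;
- a set $F$ of at least $N$ *fillers*, consisting of the remaining plans.

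For small $\varepsilon>0$, the distances are given in Table 2.

| Pair | Distance |
|---|---|
| the special pair | $2$ |
| within $K$ | $2-\varepsilon$ |
| between $K$ and $M$, or an edge of $G$ | $2-2\varepsilon$ |
| any other pair within $O$ | $2-4\varepsilon$ |
| between $K$ and $F$ | $1+\varepsilon$ |
| within $M$ | $0$ |
| all remaining pairs | $1$ |

Table 2: Distances in the first instance.

All nonzero distances lie in $[1,2]$, and clones have identical distances to other plans, so $d$ is a metric.

**Theorem 3.** *For every $r\ge2$ there is an $n_0(r)$ with the following property. For all $k\ge8r+2$, $n\ge\max\{8k,n_0(r)\}$, and $\eta>0$, there is a metric on $n$ plans on which greedy search is optimal, while beam search with any width $2\le m\le n^r$ and any tie-breaking has ratio at most*

$$\frac12+\frac{(4r+1)^2}{k(k-1)}+\eta.$$

### 5.2 Instances with Ratio Near One

The second instance uses a new family of attractive sets at every level from $r+1$ to $k-1$. Put $p=r+1$, and for $0\le j\le s-1$ define

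$$b=\left(1+\frac{4sk}{p(p-1)}\right)^{-1},\qquad a=\frac{1+b}{2},\qquad \nu_j=1-\frac{2bj(p+j)}{p(p-1)}.$$

Since

$$1-a=\frac{2bsk}{p(p-1)}>\frac{2bs}{p},\tag{1}$$

and $j(p+j)<sk$, we have $a<\nu_j\le1<2a$.

The pool is divided into *blocks*, and plans in different blocks are at distance $a$. One block, $O$, has $k$ plans at mutual distance $1-\varepsilon$, where $0<\varepsilon<1-a$.

For each $j=0,\dots,s-2$, block $j$ has $j$ *core* plans and $p$ clusters of clones. A core plan is at distance $2a$ from every other plan in its block. Different clusters in block $j$ are at distance $\nu_j$. All $p(s-1)$ clusters have sizes as equal as possible. Nonzero distances lie in $[a,2a]$, so $d$ is a metric.

A *$j$-blocker* consists of the core of block $j$ and one plan from each of its clusters. The $j$-blockers determine what is pruned at level $p+j$. Their own extensions are then pruned by the next family.

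**Theorem 4.** *For every $k$ there is a constant $A$ such that, whenever $An^r\le m\le n^{r+1}/A$,*

$$R(k,n,m)\le1-\left(1+\frac{4sk}{r(r+1)}\right)^{-1}\frac{s(s-1)}{k(k-1)}.$$

*The bound holds under every tie-breaking rule.*

## 6 Discussions and Future Work

Polynomial width is an inefficient way to improve the worst case. For even $k>2(4r+1)^2$, $r\ge2$, and large pools, greedily adding two plans at a time has a better guarantee than a beam of width $n^r$. Restarting with increasing widths does not repair this. If the special pair is given distance $2-4\varepsilon$, the bound of Theorem 3 holds for all $1\le m\le n^r$ on one instance. At the other end, Theorem 2 shows that a very wide beam performs much better than its exhaustive early levels alone would guarantee.

Two questions remain. First, we have not determined the leading constant near $1/2$. When $1\ll r\ll k$, our bounds place the coefficient of $r^2/k^2$ between $1/2$ and $16$. Second, our guarantees apply to the stability distance, but our hard instances are general metrics. The trade-off for the stability distance may be more favorable. Our results therefore do not conflict with the gains that Zhong, Shati, and Cohen observed on planning benchmarks.

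## 7 Conclusion

For max-sum selection over general metrics and large pools, we determined up to absolute constants how far the ratio of beam search lies from both $1/2$ and $1$, at every non-integer width exponent between $1$ and $k-1$. Near $1$, the leading constant is exact. The known guarantee of $1/2$ does improve with width, but a constant improvement requires width $n^{\Omega(k)}$.

## A Proofs

We repeatedly use one property of the algorithm. If $B'_t$ contains at least $L$ sets of value at least $v$, and $L\le m$, then so does $B_t$.

### A.1 Proof of Proposition 1

The next two lemmas are known. We include their short proofs to cover overlapping sets and boundary cases.

**Lemma 2** (Ravi, Rosenkrantz, and Tayi 1994). *For all $X,Y\subseteq\Pi$, $(|Y|-1)\,d(X,Y)\ge|X|\,h(Y)$.*

*Proof.* Sum $d(x,y)+d(x,y')\ge d(y,y')$ over all $x\in X$ and all pairs $\{y,y'\}\subseteq Y$. ∎

**Lemma 3** (Borodin, Lee, and Ye 2012). *For each $t$-set $S$ with $t<k$, some $\pi\notin S$ has $d(\pi,S)\ge\frac{t}{k(k-1)}\mathrm{OPT}$.*

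*Proof.* Let $I=S\cap O_k$ and $C=O_k\setminus S$. Put $P=d(I,C)$ and $Q=d(S\setminus I,C)$. Lemma 2 gives

$$|I|\,h(C)\le(k-1)P,\qquad (t-|I|)\,h(C)\le(k-1)Q,\qquad |C|\,(h(I)+P)\le(k-1)P.$$

Add these with multipliers $k-t$, $k$, and $t$. Since $\mathrm{OPT}=h(I)+P+h(C)$, the result is $t|C|\,\mathrm{OPT}\le k(k-1)\,d(C,S)$. Now average over $C$. ∎

If $m\ge n^r$, then $B'_{r+1}$ contains all $(r+1)$-sets. By averaging over the subsets of $O_k$, the best has value at least $\frac{r(r+1)}{k(k-1)}\mathrm{OPT}$. By Lemma 3, the top value then rises by at least $\frac t{k(k-1)}\mathrm{OPT}$ from level $t$ to level $t+1$. Summing over $t=r+1,\dots,k-1$ proves the proposition. ∎

### A.2 Proof of Lemma 1

**Step 1: the optimal chain.** We claim that, for $2\le t<k$,

$$\mu_t\le\Lambda\qquad\text{and}\qquad d(x,O_t)\le\Lambda\quad\text{for all }x\notin O_t.\tag{2}$$

Lemma 2 gives $\mu_t\ge h(O_t)/(t-1)$, so $h(O_t)/t$ is nondecreasing in $t$. As $\mu_t$ is the minimum degree in $O_{t+1}$, we get $\mu_t\le2h(O_{t+1})/(t+1)\le\Lambda$.

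If $x\in O_{v+1}\setminus O_v$ with $v\ge t$, then $d(x,O_t)\le\mu_v$. If $x\notin O_k$, optimality gives $d(x,O_t)\le d(x,O_{k-1})\le\mu_{k-1}$. This proves (2).

**Step 2: a few plans cannot carry much of the degree of $S$.** Let $\gamma=\max_{\pi\notin S}d(\pi,S)$. We claim that every $q$-subset $X\subseteq S$ satisfies

$$d(S\setminus X,S)\ge(t-1)\mu_t-q(\Lambda+\gamma)-2u.\tag{3}$$

The sets $J=S\setminus O_t$ and $C=O_t\setminus S$ have equal size. If they are nonempty, averaging the triangle inequality shows that every plan $x$ satisfies

$$d(x,J)\le d(x,C)+d(C,J)/|C|\le d(x,C)+\gamma.$$

Thus $d(x,S)\le d(x,O_t)+\gamma$, which also holds when $S=O_t$.

Each plan of $O_t$ has degree at least $\mu_t$ in $O_{t+1}$, and their total distance to the one additional plan is $\mu_t$. Hence

$$d(O_t\setminus X,O_t)\ge(|O_t\setminus X|-1)\mu_t\ge(t-1)\mu_t-|X\cap O_t|\,\Lambda.$$

Using (2) for the plans of $X\setminus O_t$, we obtain

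$$d(X,S)\le q\gamma+d(X,O_t)\le q\gamma+2h(O_t)-(t-1)\mu_t+q\Lambda.$$

Subtracting this from $d(S,S)=2h(S)\ge2h(O_t)-2u$ proves (3).

**Step 3: an exchange.** Let $T$ consist of the $t-r$ plans of largest degree in $S$. Since $S$ is crowded, some $t$-set $S'\ne S$ contains $S\setminus T$ and has $h(S')\ge h(S)$. Put

$$Y=S\setminus S'\subseteq T,\qquad Y'=S'\setminus S,\qquad Z=S\cap S',\qquad j=|Y|=|Y'|\ge1.$$

Lemma 2 gives $d(Y,Y')\ge h(Y')$, which is trivial for $j=1$. It also gives $h(Y)\le\frac{j-1}{t}d(Y,S)$. With $\lambda=1-\frac{j-1}t\in(0,1]$, it follows that

$$\begin{aligned}j\gamma&\ge d(Y',S)\ge d(Y',Z)+h(Y')=h(S')-h(Z)\\&\ge h(S)-h(Z)=d(Y,S)-h(Y)\ge\lambda\,d(Y,S).\end{aligned}$$

Let $X=T\setminus Y$, of size $q=t-r-j$. The plans of $Y$ have the largest degrees among the plans of $S\setminus X$, so $d(Y,S)/j\ge d(S\setminus X,S)/(t-q)$. Together with (3), this gives

$$(t-q)\gamma\ge\lambda\,d(S\setminus X,S)\ge\lambda(t-1)\mu_t-q(\Lambda+\gamma)-2u.$$

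Finally, $\lambda(t-1)\ge t-j$ and $\mu_t\le\Lambda$. Therefore $t\gamma\ge t\mu_t-(j+q)\Lambda-2u$, and $j+q=t-r$. ∎

### A.3 Proof of Theorem 2

For $t>r$, define

$$u_t=\Lambda\,\frac{(t-r)(t-r-1)}{2(r+1)}.$$

Direct substitution shows that $u_{t+1}=u_t+\frac{(t-r)\Lambda+2u_t}{t}$. Call a $t$-set *good* if its value is at least $h(O_t)-u_t$. By Lemma 1, every good crowded $t$-set with $t<k$ has a good successor.

If none of $O_2,\dots,O_{k-1}$ is pruned, then $O_k\in B'_k$ and the output is optimal. Otherwise, let $O_\tau$ be the first to be pruned. Then $\tau>r$, because $m\ge n^r$, and $B_\tau$ consists of $m$ good sets.

We show by induction that $B_t$ has at least $k^{k-t}n^r$ good sets for $\tau\le t\le k-1$. This holds at $t=\tau$ because $k-\tau\le s-1$. Suppose it holds at some $t\le k-2$. At most $n^r$ of the good sets are not crowded, and each successor has at most $t+1\le k-1$ parents. The number of good sets in $B'_{t+1}$ is therefore at least

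$$\frac{(k^{k-t}-1)n^r}{k-1}\ge k^{k-t-1}n^r.$$

The right side is at most $m$, which completes the induction.

In particular, $B_{k-1}$ has more than $n^r$ good sets, so one of them is crowded. The output thus has value at least $\mathrm{OPT}-u_k$, and $u_k=\frac{s(s-1)}{k(r+1)}\mathrm{OPT}$. ∎

### A.4 Proof of Corollary 1

For distinct plans, set $d'(x,y)=\beta d(x,y)+\alpha\frac{c(x)+c(y)}{k-1}$. This is a metric. Its sum over the pairs of a $t$-set is the score in part 1, which equals the objective when $t=k$.

For part 2, consider each quality value $q$ in the pool. Search among the plans of quality at least $q$, provided there are at least $k$ of them. Let $S^*$ be optimal. The run with $q=g_{min}(S^*)$ loses nothing in $g_{min}$. Its pool contains $S^*$ and has at most $n$ plans, so it obtains the stated fraction of $h(S^*)$. ∎

### A.5 Proof of Theorem 3

**Lemma 4.** *For $r\ge2$ and all sufficiently large $N$, there is a graph on $N$ vertices in which:*

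1. *every set of $v\le6r$ vertices spans at most $2rv$ edges;*
2. *there are more than $(4N)^r$ cliques of size $2r$;*
3. *every edge lies in at least six triangles.*

*Proof.* Include each edge independently with probability $N^{-1/(2r)}$. A union bound shows that property 1 fails with probability $O_r(N^{-1/(2r)})$.

The expected number of $2r$-cliques is $\Theta_r(N^{r+1/2})$. Grouping pairs of cliques by the size $i$ of their intersection, the variance divided by the squared mean is

$$O_r\Bigl(\sum_{i=2}^{2r}N^{-i+i(i-1)/(4r)}\Bigr)=o(1).$$

Chebyshev's inequality gives property 2 with probability $1-o(1)$.

The number of common neighbors of a pair is binomial with mean at least $(N-2)/\sqrt N$. A Chernoff bound and a union bound give property 3 with probability $1-o(1)$. ∎

Use this graph in the instance of Section 5.1. The hypotheses give $k\ge2\kappa$ and $N\ge n/4\ge2k$. Take $\varepsilon<1/(4k^2)$.

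Let $h_0$ be the objective at $\varepsilon=0$. Define the *deficit* of a set by $D(X)=2\binom{|X|}2-h_0(X)$, so that each pair contributes $0$, $1$, or $2$. On sets of size at most $k$ we have $|h-h_0|<1/2$. Among sets of equal size, a smaller deficit therefore means a strictly larger value.

Call a set a *decoy* if it is a clique of $G$, or a subset of $K\cup M$ with at most one clone. The sets of size at least two with deficit zero are exactly the decoys and the subsets of $O$. By property 1, decoys have at most $\kappa+1<k$ plans, so $O$ is optimal. Greedy search starts with the special pair and keeps deficit zero, so it returns $O$.

Now fix $2\le m\le n^r$. For $t\ge3$, a $t$-subset of $O$ has average distance at most $2-8\varepsilon/3$, whereas a decoy has average distance at least $2-2\varepsilon$. From level $3$ onward, decoys are thus strictly better than all other sets.

**Step 1: $K\in B_\kappa$.** The pairs within $K$ rank immediately after the special pair, so $B_2$ contains one of them. For $3\le t\le\kappa$, the $t$-subsets of $K$ are strictly better than all other $t$-sets. By induction, each $B_t$ contains one.

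**Step 2: for some $3\le\tau\le2r$, the beam $B_\tau$ consists of $m$ decoys.** Suppose not. Then each of these levels has fewer than $m$ decoy candidates, and none is pruned there.

If a decoy pair were pruned, $B_2$ would contain at least $m-1$ decoy pairs. Each lies in at least six decoy triples, by property 3 or because $\kappa\ge9$. Then $B'_3$ would contain at least $6(m-1)/3\ge m$ decoys, a contradiction.

So no decoy is pruned through level $2r$. All $2r$-cliques of $G$ then belong to $B_{2r}$, contradicting property 2 and $m\le n^r\le(4N)^r$.

**Step 3: the clones take over.** Call a set *standard* if it consists of $K$ and some plans of $M$. A standard set with $x$ clones has deficit $x(x-1)$.

Put $\ell=\min\{r,\tau\}+1$. We claim that for $1\le x\le\ell$, every nonstandard candidate $X$ at level $t=\kappa+x$ has $D(X)>x(x-1)$. Note that $2x\le\kappa$ and $t\le6r$.

The candidate $X$ contains a member of $B_\tau$. Hence $i=|X\cap U|\ge\tau$ for $U=V$ or for $U=K\cup M$. Each pair with exactly one plan in $U$ contributes $1$ to the deficit, so

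$$D(X)\ge i(t-i)+D(X\cap U).$$

There are three cases.

- Suppose $i\le\kappa$. The positive integers $i$ and $t-i$ are at least $x-1$ and $x$, respectively, and their sum exceeds $2x-1$. Their product therefore exceeds $x(x-1)$.
- Suppose $i>\kappa$ and $U=V$. By property 1,
$$D(X)\ge i(t-i)+\binom i2-2ri=\frac{i(2t-i-\kappa)}2\ge\frac{ix}2>x(x-1).$$
- Suppose $i>\kappa$ and $U=K\cup M$. Put $f=t-i<x$. If $f=0$, a nonstandard $X$ has more than $x$ clones, and the claim follows. If $f\ge1$, then $X$ has at least $x-f$ clones, and
$$D(X)\ge if+(x-f)(x-f-1)\ge x(x-1)+f(i-2x)>x(x-1).$$

This proves the claim, so standard sets outrank all other candidates at these levels.

By Step 1, all standard sets with one clone are candidates. As long as there are fewer than $m$ standard sets at a level, all survive, and all standard sets of the next size are candidates. Step 2 implies $m\le n^\tau$, so $m\le n^{\ell-1}\le\binom N\ell$ once $n\ge n_0(r)$. Hence, by level $\kappa+\ell$, some beam consists of $m$ standard sets.

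**Step 4: the remaining levels.** Suppose the beam consists of $m$ sets, each made of $K$, $x$ clones, and $y$ fillers. Put $t=\kappa+x+y$. Adding a clone gains $t+(\kappa-x)-2\kappa\varepsilon$, adding a filler gains $t+\kappa\varepsilon$, and adding any other plan gains $t$. Clones are strictly best when $x<\kappa$, and fillers are strictly best when $x=\kappa$.

There are at least $m(N-k)/k\ge m$ distinct best successors, so the next beam has the same form. The output therefore consists of $K$, $\kappa$ clones, and $k-2\kappa$ fillers.

Its $h_0$-value is $\binom k2+\kappa^2$, while $h_0(O)=2\binom k2$. Taking $\varepsilon$ small enough proves the theorem. ∎

If the special pair is lowered to $2-4\varepsilon$, Steps 1–4 remain valid. Greedy search then builds $K$ and follows Step 4, which justifies the remark on restarts in Section 6.

### A.6 Proof of Theorem 4

Consider the instance of Section 5.2. For $0\le j\le s-1$, define

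$$\theta_j=\binom{p+j}2-b\binom{j+1}2,\qquad \psi_j=\binom{p+j}2+\binom{j+1}2=\binom p2+j(p+j).$$

Call a set *clone-free* if it has at most one plan from each cluster. Note that $\theta_j=2a\binom{p+j}2-b\psi_j$ and $\nu_i=2a-b\psi_i/\binom p2$. Hence a clone-free $(p+j)$-subset of block $i$ with $x$ non-core plans has value

$$\theta_j+b\left(\psi_j-\psi_i\binom x2\Big/\binom p2\right).\tag{4}$$

In particular, a $j$-blocker has value $\theta_j$. A *prefix* of a blocker is an initial segment of any ordering of it that lists the core first.

**Lemma 5.** *(i) Every successor of a $j$-blocker has value less than $\theta_{j+1}$. (ii) For $j<i$, every prefix of size $p+j$ of an $i$-blocker has value greater than $\theta_j$.*

*Proof.* (i) Put $t=p+j$, so that $\theta_{j+1}-\theta_j=t-b(j+1)$. A plan from another block gains $at$, which is smaller by (1). A plan from the same block is a clone of a member, and gains

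$$2aj+(p-1)\nu_j\le t-1-bj<t-b(j+1).$$

(ii) The prefix has $x=\max\{0,p-(i-j)\}$ non-core plans. Expanding gives $p\psi_l-(p-2)\psi_{l+1}=2(l+1)^2>0$. Also, $\binom{y-1}2\le(1-2/p)\binom y2$ for $1\le y\le p$. Hence

$$\psi_j/\psi_i>(1-2/p)^{i-j}\ge\binom x2\Big/\binom p2,$$

and (4) gives the claim. ∎

The next lemma shows that mixing blocks does not help. Plans of $O$ count as non-core.

**Lemma 6.** *Let $0\le q\le s-1$. Suppose a $(p+q)$-set $X$ has at most $p$ non-core plans in total and at most $q$ core plans in each block. Then $h(X)\le\theta_q$, with equality only if $X$ is a $q$-blocker.*

*Proof.* For a nonempty set $P$, define $e(P)=\bigl(h(P)-a\binom{|P|}2\bigr)/|P|$. Since different blocks are at distance $a$, the number $e(X)$ is a weighted average of $e(P)$ over the nonempty intersections $P$ of $X$ with the blocks.

A set of size $t=p+j$ and value $\theta_j$ has $e$ equal to

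$$e_j=\frac{(1-a)(t-1)}2-\frac{bj(j+1)}{2t}.$$

By (1), $e_{j+1}-e_j\ge\frac{1-a}2-\frac{b(j+1)}{t+1}>0$ for $j\le s-2$. It suffices to show that each $e(P)\le e_q$, with equality only when $P$ is a $q$-blocker.

If $P\subseteq O$, then $e(P)\le(1-\varepsilon-a)(p-1)/2<e_0\le e_q$.

Otherwise, $P$ lies in some block $i$. It has $z\le j:=\min\{i,q\}$ core plans and $x\le p$ other plans. Then

$$e(P)\le(\nu_i-a)\,\frac{z+x-1}2+(2a-\nu_i)\,\frac{\binom z2+zx}{z+x},$$

with equality only if $P$ is clone-free.

The last fraction is at most $z$. Increasing $z$ or $x$ by one adds at least $z$ to its numerator and one to its denominator, so it does not decrease. Since $a<\nu_i<2a$, the whole right side is strictly increasing in both variables.

At $(z,x)=(j,p)$, the right side is the $e$-value of a clone-free set whose value, by (4), is $\theta_j+b(\psi_j-\psi_i)\le\theta_j$. Thus $e(P)\le e_j\le e_q$. Equality throughout requires $i=j=q$, $(z,x)=(q,p)$, and $P$ clone-free. ∎

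Call a set *light* if it has fewer than $p$ non-core plans. There are fewer than $s^2$ core plans, so there are at most $2^{s^2}(n+1)^r$ light sets. For large $n$, each block $j$ has $\Omega_k(n^{r+1})$ blockers. The range of $m$ in the theorem is empty unless $n\ge A^2$. We may therefore choose $A$ so that:

- $m\ge n^r$;
- there are at most $m$ light sets;
- there are at least $m$ $j$-blockers for each $0\le j\le s-2$.

We prove two statements by induction on $j=0,\dots,s-1$:

- **(a)** Every member of $B'_{p+j}$ has at most $p$ non-core plans or is a successor of a $(j-1)$-blocker.
- **(b)** For $j\le i\le s-2$, the family $B'_{p+j}$ contains every prefix of size $p+j$ of every $i$-blocker.

Both hold for $j=0$, because $B'_p$ consists of all $p$-sets. Suppose they hold for some $j\le s-2$.

A candidate with exactly $p$ non-core plans has $j$ core plans. By (a), Lemma 5(i), and Lemma 6, every candidate of value at least $\theta_j$ is therefore light or a $j$-blocker. By (b), all $j$-blockers are candidates, so every member of $B_{p+j}$ has value at least $\theta_j$. This proves (a) for $j+1$.

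Every candidate of value strictly above $\theta_j$ is light. There are at most $m$ of these, so all of them survive. By Lemma 5(ii), they include the prefixes in (b) with $i>j$. This proves (b) for $j+1$.

At the last level, $k=p+s-1$, and every block has at most $s-2$ core plans. Statement (a), Lemma 5(i), and Lemma 6 with $q=s-1$ bound every candidate by

$$\theta_{s-1}=\binom k2-b\binom s2.$$

Since $\mathrm{OPT}\ge h(O)=(1-\varepsilon)\binom k2$, letting $\varepsilon\to0$ proves the theorem. ∎

### A.7 Proof of Theorem 1

For large $n$, the width $\lfloor n^\xi\rfloor$ meets the conditions of Proposition 1 and of Theorems 2 and 4.

Proposition 1 gives $R-\frac12\ge r^2/(2k^2)$. We also have $1-R\le2s^2/k^2$. This follows from Theorem 2 if $s\le k/2$, and from $R\ge1/2$ otherwise.

For the opposite inequalities, first suppose $k\ge8r+10$. Theorem 3, with $r+1$ in place of $r$, gives

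$$R-\frac12\le\frac{(4r+5)^2}{k(k-1)}\le\min\left\{\frac{162r^2}{k^2},\ \frac3{10}\right\}.$$

In particular, $1-R\ge s^2/(5k^2)$.

If instead $k<8r+10$, then $r/k>1/18$, so $R-\frac12\le\frac12\le162r^2/k^2$. Moreover $b\ge1/1297$, and Theorem 4 gives $1-R=\Omega(s^2/k^2)$.

Finally, for $s\le k/2$, Theorems 2 and 4 give

$$\frac1{1+16s/k}\cdot\frac{s(s-1)}{k^2}\ \le\ 1-R\ \le\ \frac1{1-s/k}\cdot\frac{s(s-1)}{k^2}.\qquad∎$$
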